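# One worker plus a pilot sample: the limits of one-shot quantile regression for non-randomly distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $N=Kn$ independent records with $p$ covariates are stored on $K$ workers, $n$ on each, in a way that may depend on both covariates and responses. Pilot sampling followed by a one-step update is a known remedy for such storage, but it consults the workers twice. We study what is possible when each worker sends a single message of $B$ bits. In our model finitely many conditional quantiles are linear with a common slope, and the errors need not be independent of the covariates. For $n\ge p^{1+\eta}$ and $N$ at most polynomial in $p$, we prove that every one-shot protocol has worst-case mean squared error at least of order

$$\frac{p}{\min\{N,\;n+KB/p\}},$$

even for standard Gaussian covariates. Thus no protocol improves on the rate of a sample of size $n$ until the total communication exceeds order $np$, the size of one worker's data. When $K\to\infty$, the full-sample rate requires order $Np$ bits. For $B\gtrsim p\log N$, the bound is attained up to logarithmic factors in two regimes. If $KB\ge np$, the ordinary pilot estimator attains it for well-conditioned sub-Gaussian covariates of unknown law. If $n\le KB\le np$ and the covariate law is known, it is attained by a synthetic pilot sample that costs $O(\log N)$ bits per record.

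**Keywords** Communication lower bound · Composite quantile regression · Distributed data · Minimax rate · Pilot sampling

## 1 Introduction

### 1.1 Background

Large data sets are usually kept on several workers that report to a master. Where a record is kept depends on when and where it was collected, and often on the outcome itself, as when severe cases are referred to particular hospitals. The pooled data may then follow a regression model even though the data on a given worker do not.

The simplest way to analyze such data is to ask each worker for one summary. For least squares this works under any storage, because the Gram matrix and the cross-product vector are sums over records. Quantile regression (QR) and the composite quantile regression (CQR) of Zou and Yuan (2008) have no evident summary of this kind. This paper asks whether any summary can take its place.

### 1.2 Related works

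One-shot methods for QR and CQR mostly average local estimators (Jiang et al. 2018; Volgushev et al. 2019). They match the global estimator when storage is random and the workers are not too numerous. Iterative methods relax the restriction on the number of workers (Chen et al. 2019; Tan et al. 2022).

For non-random storage, Pan et al. (2022) fitted QR to a small random pilot sample and then made one update using all workers. Jin et al. (2025) developed this approach for CQR in fixed dimension, with errors independent of the covariates. They also showed that simple averaging inflates the asymptotic covariance when the workers have different covariate covariances. Li and Wang (2026) treat heterogeneous sites through summaries that are rebuilt at each iterate. All these remedies send a preliminary estimate back to the workers.

The lower bounds known to us do not show that this feedback is needed. Those of Duchi et al. (2014), Braverman et al. (2016) and Barnes et al. (2020) concern workers whose local data follow the model. In regular models they exceed the centralized bound only for messages of fewer than about $p$ bits. Dagan and Feldman (2020) proved that interaction is necessary for learning linear models when each user holds one record and sends a very short message. Salehkaleybar et al. (2021) found a barrier near the single-machine rate for one-shot optimization, in a problem where each observation is an arbitrary smooth convex function. The bounds for $\ell_1$ regression and $\ell_1$ sketches of Vempala et al. (2020) and Li et al. (2021) concern worst-case matrices rather than samples from a correctly specified model.

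### 1.3 Motivations and contributions

The comparison in Jin et al. (2025) is between three estimators: the one-shot average, the pilot estimator and the updated pilot estimator. It leaves open whether a better one-shot summary would make the update unnecessary. Weighted averages, higher moments and sketches are all candidates.

We show that in the quantile model, with many workers, all such summaries fail unless they are about as large as the data. The following results hold under the standard regularity conditions of Sect. 3.2, for $n\ge p^{1+\eta}$ and $N$ polynomial in $p$.

1. **A lower bound for all one-shot protocols.** In the worst case over storage rules, the effective sample size is at most of order $n+KB/p$. This is the number of records on one worker plus the number of records that fit into the budget at one bit per covariate. The bound loses no logarithmic factor and does not restrict computation.
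2. **Optimality of the pilot estimator.** If $KB\ge np$ and each worker can send at least one record, then fitting CQR to a random subsample is minimax optimal among one-shot protocols, up to a factor $\log N$.
3. **A plateau for smaller budgets.** If the covariate law is known, the rate $p/n$ can be reached, up to logarithms, with about $n$ bits in total, provided each worker may send $O(\log N)$ bits. For Gaussian covariates the minimax risk therefore stays at this level while the budget grows by a factor $p$.

Section 2 states the problem. Section 3 gives the estimators and the theorems. Section 4 compares one round with two, and Sect. 5 discusses the cases left open. The proofs are in the Appendix.

## 2 Problem statement

### 2.1 Standard composite quantile regression

Let $D_i=(X_i,Y_i)$, $i=1,\dots,N$, be independent records with law $P$ on $\mathbb R^p\times\mathbb R$. Fix levels $0<\tau_1<\dots<\tau_M<1$ and assume that

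$$P(Y\le b_m^*+X^{\mathrm T}\beta^*\mid X)=\tau_m,\qquad m=1,\dots,M. \tag{1}$$

For $M=1$ this is the usual linear quantile model. A linear model with continuous errors independent of $X$ satisfies (1) at all levels.

Write $\gamma=(b_1,\dots,b_M,\beta^{\mathrm T})^{\mathrm T}$ and $W_m=(\mathbf e_m^{\mathrm T},X^{\mathrm T})^{\mathrm T}$, where $\mathbf e_m$ is the $m$th unit vector of $\mathbb R^M$. With $\rho_\tau(t)=t\{\tau-I(t<0)\}$, the CQR loss and a subgradient are

$$\ell_\gamma(D)=\sum_{m=1}^M\rho_{\tau_m}(Y-W_m^{\mathrm T}\gamma),\qquad 
\psi_\gamma(D)=\sum_{m=1}^MW_m\{I(Y\le W_m^{\mathrm T}\gamma)-\tau_m\}.$$

The parameter space is $\Gamma=\{\gamma:\|\gamma\|\le C_0\}$ for a constant $C_0$. The global estimator minimizes $\sum_i\ell_\gamma(D_i)$ over $\Gamma$. We write $Qh=\int h\,dQ$, and $P_S$ for the empirical law of the records indexed by $S$.

### 2.2 Distributed composite quantile regression

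Let $N=Kn$. A *storage rule* is a possibly randomized map from the sample to a partition $S_1,\dots,S_K$ of $\{1,\dots,N\}$ into sets of size $n$. Worker $k$ holds the records in $S_k$. Sorting the records by a score and cutting the list into blocks is one example.

In a *one-shot protocol with budget $B$*, each worker computes a message $\Pi_k\in\{0,1\}^B$ from its own records. The master then computes $\hat\beta$ from the $K$ messages. All parties may share a random seed that is independent of the sample and the partition. They are not told the storage rule.

For a class $\mathcal Q$ of laws, define the one-shot minimax risk

$$\mathcal R(\mathcal Q,B)=\inf_{\text{protocols}}\ \sup_{P\in\mathcal Q}\ \sup_{\text{storage rules}}E\|\hat\beta-\beta^*\|^2 .$$

Our results are expressed through

$$N_B=\min\{N,\;n+KB/p\}. \tag{2}$$

## 3 One-shot composite quantile regression

### 3.1 Pilot and synthetic pilot estimators

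To form the *pilot estimator*, each worker draws $r$ of its records uniformly with replacement and sends them. Each number is clipped to $[-N^3,N^3]$ and rounded to a multiple of $N^{-3}$. The master minimizes the CQR loss of these $Kr$ records over $\Gamma$. Apart from the sampling and rounding conventions, this is the first step of Pan et al. (2022) and Jin et al. (2025). Each record costs $O(p\log N)$ bits.

The factor $p$ can be avoided when the covariate law has density at most $N^{C_0}$ with respect to a known probability measure $\nu_X$. A worker then points to an entry in a shared list of artificial records. It does so in such a way that the chosen entry imitates its data for the purposes of CQR.

For this procedure, clip each response to $[-N,N]$. Let $\nu_Y$ be the equal mixture of the uniform law on $[-N,N]$ and the two point masses at $\pm N$. Put $\nu=\nu_X\times\nu_Y$ and $\Lambda=\lceil12C_0N^{C_0+3}\rceil$.

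Let $\Gamma_N$ be an $N^{-1}$-net of $\Gamma$, and let $\mathcal V$ be a symmetric $1/2$-net of the unit sphere of $\mathbb R^{M+p}$. Choose them with $\log(|\Gamma_N||\mathcal V|)=O(p\log N)$. For a sufficiently large constant $C_2$, put $L=C_2\sqrt{\log N}$. The class $\mathcal H$ consists of the functions

$$h_{\gamma,v}=\max\{-1,\min(1,v^{\mathrm T}\psi_\gamma/L)\},\qquad \gamma\in\Gamma_N,\ v\in\mathcal V .$$

**Algorithm 1** Synthetic pilot estimator

- **Step 1: Local imitation.** Among probability measures $Q\le\Lambda\nu$, worker $k$ chooses $Q_k$ that minimizes $\max_{h\in\mathcal H}|Qh-P_{S_k}h|$ to within $1/N$.
- **Step 2: Pointing.** Each worker repeats the following $r$ times, with fresh randomness.
  1. Read $N\Lambda$ independent draws from $\nu$ off the shared seed.
  2. Accept each draw independently with probability $\Lambda^{-1}dQ_k/d\nu$.
  3. Send the index of the first accepted draw, or the index 1 if none is accepted.
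- **Step 3: Estimation.** Let $\tilde P$ be the empirical law of the $Kr$ indicated records. The master chooses $\hat\gamma\in\Gamma_N$ to minimize $\max_{v\in\mathcal V}\tilde Ph_{\gamma,v}$.

**Remark 1** Each index costs $O(\log N)$ bits. Since $\mathcal H$ is finite, $Q_k$ can be chosen from a fixed finite list, so no measurability question arises. Rejection sampling from a shared list is a standard device; see Harsha et al. (2010). The point that needs proof is that a good $Q_k$ exists however $S_k$ was selected. We make no claim that Algorithm 1 is computationally efficient.

### 3.2 Theoretical results

Fix $\eta>0$, and fix $C_0$ larger than a constant determined by the quantile levels. We use the following conditions.

(A1) $EX=0$. For every unit vector $v$, $E(v^{\mathrm T}X)^2\ge1/C_0$ and $E\exp\{(v^{\mathrm T}X)^2/C_0\}\le2$.

(A2) Model (1) holds with $\gamma^*\in\Gamma$. The conditional density $f(y\mid x)$ of $Y$ is at most $C_0$, is $C_0$-Lipschitz in $y$, and is at least $1/C_0$ at each of the $M$ conditional quantiles.

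(A3) $p^{1+\eta}\le n\le N\le p^{1/\eta}$.

(A4) The law of $X$ has density at most $N^{C_0}$ with respect to a known probability measure $\nu_X$.

Let $\mathcal P$ be the class of laws satisfying (A1) and (A2), and let $\mathcal P_{\mathrm G}$ be the subclass with $X\sim N(0,I_p)$. Throughout, $c$ and $C$ denote positive constants depending only on $\eta$, $C_0$ and the levels, and $p$ is assumed to exceed such a constant.

**Remark 2** Conditions (A1) and (A2) are of the kind commonly used for QR in growing dimension; see Tan et al. (2022). They impose no moment condition on $Y$. Condition (A3) allows $K$ to be constant or polynomial in $p$. Condition (A4) is used only for the synthetic pilot. It holds whenever the covariate law is known.

**Theorem 1** *Suppose that* (A3) *holds. For every $K\ge1$ and $B\ge1$,*

$$\mathcal R(\mathcal P,B)\ \ge\ \mathcal R(\mathcal P_{\mathrm G},B)\ \ge\ \frac{c\,p}{N_B}. \tag{3}$$

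**Theorem 2** *Suppose that* (A1)–(A3) *hold, and let $r$ be as large as the budget permits. The following bounds hold for every storage rule.*

(i) *If $B\ge Cp\log N$, the pilot estimator satisfies*

$$E\|\hat\gamma-\gamma^*\|^2\le C\Big(\frac pN+\frac{p^2\log N}{KB}\Big).$$

(ii) *If* (A4) *also holds and $B\ge C\log N$, the synthetic pilot estimator satisfies*

$$E\|\hat\gamma-\gamma^*\|^2\le Cp\log^2N\Big(\frac1n+\frac{\log N}{KB}\Big).$$

**Corollary 1** *Suppose that* (A3) *holds and $B\ge Cp\log N$. Then*

$$\frac{cp}{N_B}\le\mathcal R(\mathcal P,B)\le\frac{Cp\log N}{N_B}\qquad\text{if }KB\ge np,$$

$$\frac{cp}{N_B}\le\mathcal R(\mathcal P_{\mathrm G},B)\le\frac{Cp\log^3N}{N_B}\qquad\text{if }KB\ge n.$$

**Corollary 2** *Suppose that* (A3) *holds, and let $c$ be the constant in* (3). *If $\mathcal R(\mathcal P_{\mathrm G},B)\le \kappa p/N$ and $K\ge2\kappa/c$, then $B\ge c\,np/(2\kappa)$.*

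Thus, with many workers, the full-sample rate requires a constant number of bits for every entry of the data matrix.

The proof of Theorem 1 splits the slope as $\beta^*=(v,\theta)$ and the records into two types. Records of type 0 reveal $v$ but say essentially nothing about $\theta$. Records of type 1 carry information about $\theta$, but it is hidden along the direction $v$. A worker with $n$ such records cannot find $v$, so it does not know which part of its data to report.

Hiding a direction by matching moments is an idea from Diakonikolas et al. (2017). We combine it with the van Trees argument (Gill and Levit 1995), as applied to messages by Barnes et al. (2020). The main difficulty is that a type 1 worker still holds up to order $p$ bits of information about $v$, so its message cannot be treated as independent of $v$.

We handle this by moving all dependence on the parameters to a random half of the entries that multiply $\theta$, and representing the score on the other half. This step is related to the conditioning used in direct-sum arguments (Bar-Yossef et al. 2004). A leave-one-out calculation then bounds the information in a message by $CB$, whatever the value of $n$.

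**Remark 3** In the laws used for Theorem 1, the error $Y-X^{\mathrm T}\beta^*$ has conditional distribution function $e\mapsto e$ on an interval containing all $M$ quantiles. Only its two tails depend on $X$. The Hessian and the score covariance of global CQR at $\gamma^*$ are therefore exactly those of a model with independent errors. Some dependence is needed, because least squares attains the rate $p/N$ in one round when the errors are independent of $X$ and have bounded variance. The storage rule in the proof depends on the response. We claim no lower bound for rules that depend on the covariates alone.

## 4 Comparison with the updated pilot estimator

To compare one round with two in the same model, we record a growing-dimension bound for the scheme of Pan et al. (2022) and Jin et al. (2025). Since (1) allows heteroscedasticity, we use the kernel Hessian estimator of Powell (1991).

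Take $r=\lceil\sqrt{Np}/K\rceil$ and bandwidth $\varsigma=(p/N)^{1/4}$. The master broadcasts the point $\tilde\gamma\in\Gamma_N$ nearest to the pilot estimator. The workers return, with $O(\log N)$ bits per entry, their contributions to

$$\hat G=\frac1N\sum_{i=1}^N\psi_{\tilde\gamma}(D_i),\qquad 
\hat H=\frac1{2\varsigma N}\sum_{i=1}^N\sum_{m=1}^MW_{im}W_{im}^{\mathrm T}I(|Y_i-W_{im}^{\mathrm T}\tilde\gamma|\le\varsigma).$$

Let $\hat\gamma^{(1)}$ be the projection of $\tilde\gamma-\hat H^{-1}\hat G$ onto $\Gamma$, using a generalized inverse if necessary.

**Proposition 1** *Under* (A1)–(A3) *and any storage rule, this protocol uses at most $C(p\sqrt{Np}+Kp^2)\log N$ bits in total and satisfies $E\|\hat\gamma^{(1)}-\gamma^*\|^2\le Cp\log N/N$.*

**Table 1** Worst-case orders for Gaussian covariates and $B\ge Cp\log N$, ignoring logarithmic factors

| Estimator | Messages per worker | Total bits | Mean squared error |
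|---|---|---|---|
| Synthetic pilot | 1 | $n\le KB\le np$ | $p/n$, optimal for one round |
| Pilot | 1 | $np\le KB\le Np$ | $p^2/(KB)$, optimal for one round |
| Updated pilot | 2 | $p\sqrt{Np}+Kp^2$ | $p/N$ |

For example, take $n=p^5$ and $K=p^2$, and ignore logarithms. Two rounds reach the full-sample rate with $p^5$ bits. With the same budget, every one-shot protocol has a worst-case risk that is larger by a factor $p^2$. To reach the full-sample rate, a one-shot protocol needs $p^8$ bits.

## 5 Conclusion

In the linear quantile model with arbitrary storage, and under (A3), one round of communication is worth at most one worker's sample plus a pilot sample. Once the budget exceeds the size of one worker's data, no summary improves on random subsampling by more than a logarithmic factor in the worst case. The gain from the update in pilot-based methods therefore cannot be obtained by redesigning the first message.

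Three questions remain. First, for $KB<n$ the lower bound still holds, but it does not match our upper bounds. Second, for $n\le KB\ll np$ we have not determined the rate without (A4). Third, we do not know whether the plateau can be attained in polynomial time.

## Appendix

A quantity is called *negligible* if it is $O(N^{-j})$ for every fixed $j$, uniformly in the parameters and the protocol. For matrices, $\|\cdot\|$ is the operator norm. The standard normal density is $\phi$.

### A.1 Three lemmas

**Lemma 1** *Assume* (A1) *and* (A2), *and put $G(\gamma)=P\psi_\gamma$. For $\gamma\in\Gamma$ and $\Delta=\gamma-\gamma^*$,*

$$P(\ell_\gamma-\ell_{\gamma^*})\ge c\|\Delta\|^2,\qquad c\|\Delta\|\le\|G(\gamma)\|\le C\|\Delta\|.$$

*Proof.* Let $\xi_m=W_m^{\mathrm T}\Delta$, and let $F(\cdot\mid X)$ be the conditional distribution function of $Y$. Given $X$, the $m$th loss difference has mean

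$$\int_0^{\xi_m}\{F(W_m^{\mathrm T}\gamma^*+t\mid X)-\tau_m\}\,dt\ \ge\ \frac{c\,\xi_m^2}{1+|\xi_m|},$$

by (A2). Condition (A1) gives $E|\xi_m|^3\le C(E\xi_m^2)^{3/2}\le CE\xi_m^2$. Hence, by the Cauchy–Schwarz inequality,

$$E\frac{\xi_m^2}{1+|\xi_m|}\ge\frac{(E\xi_m^2)^2}{E\xi_m^2+E|\xi_m|^3}\ge cE\xi_m^2 .$$

Since $\sum_mE\xi_m^2\ge c\|\Delta\|^2$, the first claim follows. Convexity gives $\Delta^{\mathrm T}G(\gamma)\ge P(\ell_\gamma-\ell_{\gamma^*})$, which proves the lower bound on $\|G(\gamma)\|$. Finally, for a unit vector $v$,

$$|v^{\mathrm T}G(\gamma)|\le C_0\sum_mE|v^{\mathrm T}W_m||\xi_m|\le C\|\Delta\|. \qquad\square$$

The next lemma says that every subset of a random sample resembles a law with bounded density. Its proof combines the minimax approach to dense models (Reingold et al. 2008) with the margin argument of Schapire et al. (1998).

**Lemma 2** *Let $D_1,\dots,D_N$ be independent with law $P$, where $N\ge3$. Let $\mathcal H=-\mathcal H$ be a finite class of functions with values in $[-1,1]$, and put $J=\max(1,\log|\mathcal H|)$. With probability at least $1-N^{-2}$, every nonempty $S\subset\{1,\dots,N\}$ admits a probability measure $Q\le2N^2P$ such that*

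$$\max_{h\in\mathcal H}|Qh-P_Sh|\le C\sqrt{J/|S|}.$$

*Proof.* For dyadic $\epsilon\in[1/N,1]$, put $j_\epsilon=\lceil108\,\epsilon^{-2}\log N\rceil$. Consider the sets $\{\tilde h>u\}$, where $\tilde h$ is an average of $j_\epsilon$ members of $\mathcal H$ and $u\in(\epsilon/3)\mathbb Z\cap[-2,2]$. Let $\mathcal A_\epsilon$ consist of those having $P$-measure at most $N^{-2}$. Then $|\mathcal A_\epsilon|\le13Ne^{Jj_\epsilon}$.

A fixed set in $\mathcal A_\epsilon$ contains $l$ or more sample points with probability at most $\binom Nl N^{-2l}\le N^{-l}$. By a union bound, with probability at least $1-N^{-2}$, every set in every $\mathcal A_\epsilon$ contains at most $CJ/\epsilon^2$ sample points. We work on this event.

Take $h$ in the convex hull of $\mathcal H$, and let $\bar h$ be the supremum of $Qh$ over probability measures $Q\le2N^2P$. Then $P(h>\bar h)\le1/(2N^2)$. Otherwise $P(\cdot\mid h>\bar h)$ would be an admissible $Q$ with $Qh>\bar h$.

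Draw $j_\epsilon$ members of $\mathcal H$ independently according to the convex weights of $h$, and let $\tilde h$ be their average. At each point, Hoeffding's inequality bounds the probability of $|\tilde h-h|>\epsilon/3$ by $2N^{-6}$. Some realization therefore satisfies $|\tilde h-h|\le\epsilon/3$ at all sample points, and also outside a set of $P$-measure $1/(2N^2)$.

Choose $u\in(\epsilon/3)\mathbb Z$ between $\bar h+\epsilon/3$ and $\bar h+2\epsilon/3$. The set $\{\tilde h>u\}$ belongs to $\mathcal A_\epsilon$ and contains every sample point at which $h>\bar h+\epsilon$. It follows that $\#\{i:h(D_i)>\bar h+t\}\le CJ/t^2$ for all $t\ge2/N$. Consequently,

$$P_Sh-\bar h\le\frac2N+\int_0^\infty\min\Big\{1,\frac{CJ}{|S|t^2}\Big\}dt\le C\sqrt{J/|S|}.$$

The vectors $(Qh)_{h\in\mathcal H}$ with $Q$ admissible form a convex set. This set is compact, by weak compactness of the admissible densities in $L^2(P)$. The minimax theorem now gives

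$$\min_Q\max_{h\in\mathcal H}(P_Sh-Qh)=\max_{h\in\operatorname{conv}\mathcal H}(P_Sh-\bar h).$$

The symmetry of $\mathcal H$ completes the proof. $\square$

**Lemma 3** *Let $I_0$ be a compact interval and $d\ge1$ an integer. There are a constant $c_1$ and a smooth function $A$ on $\mathbb R^2$, bounded together with each of its derivatives, such that*

- *$A(t,y)=-1$ if $y-t\in I_0$, and $A(t,y)=0$ if $|y-t|\ge c_1$;*
- *$\int A(t,y)t^l\phi(t)\,dt=0$ for all $y$ and $l=0,\dots,d$.*

*Proof.* Put $e=y-t$, so that $\phi(t)=\phi(y)\exp(ye-e^2/2)$. Choose a smooth function $A_0$ that equals $-1$ on $I_0$ and is supported in some interval $(-c_2,c_2)$. Choose smooth functions $\Psi_0,\dots,\Psi_d$ supported in $(c_2,c_2+1)$ with $\int\Psi_j(e)e^l\,de=I(j=l)$ for $0\le j,l\le d$. Define

$$A^+(t,y)=A_0(e)-\sum_{j=0}^d\Psi_j(e)\int A_0(u)\,u^j\exp\{y(u-e)-(u^2-e^2)/2\}\,du .$$

For fixed $y$ and $l\le d$, the integral of $A^+e^l\exp(ye-e^2/2)$ with respect to $e$ is zero. This is the required orthogonality, because $t^l$ is a polynomial of degree $l$ in $e$.

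On the relevant supports, $-2c_2-1\le u-e\le0$. Hence $A^+$ and each of its derivatives are bounded on $\{y\ge-1\}$. Placing the supports of the $\Psi_j$ in $(-c_2-1,-c_2)$ gives a function $A^-$ with the same properties on $\{y\le1\}$.

Take $A=\chi_0(y)A^++\{1-\chi_0(y)\}A^-$, where $\chi_0$ is smooth, vanishes for $y\le-1$ and equals one for $y\ge1$. The claims hold with $c_1=c_2+1$. $\square$

### A.2 Proof of Theorem 1

Let $q=\lfloor p/2\rfloor$ and $s=p-q$, and split $X=(U,Z)\in\mathbb R^q\times\mathbb R^s$. We use slopes $\beta^*=(v,\theta)$ with $\|v\|=1$ and $\theta\in[-\delta,\delta]^s$, where $\delta$ is specified below. For $x=(u,z)$, write

$$t=v^{\mathrm T}u,\qquad w=\theta^{\mathrm T}z .$$

**Step 1: The laws and the storage rule.** Put $I_0=[\tau_1/2,(1+\tau_M)/2]$ and $I_1=[\tau_1/4,(3+\tau_M)/4]$. Fix the following functions.

- $g$ is the standard logistic density.
- $f^\circ$ is a smooth compactly supported density whose distribution function equals $e$ at every $e\in I_1$.
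- $\chi$ is a smooth function with values in $[0,1]$, equal to one on $I_0$ and supported in $I_1$.
- $\zeta_-$ and $\zeta_+$ are smooth densities supported in $I_1$, to the left and to the right of $I_0$, respectively.

Let $\lambda_-(t)$ and $\lambda_+(t)$ be the integrals of $g(t+e)\{1-\chi(e)\}$ over the half-lines to the left and to the right of $I_0$. Define

$$f_t(e)=f^\circ(e)-\alpha\{g(t+e)\chi(e)+\lambda_-(t)\zeta_-(e)+\lambda_+(t)\zeta_+(e)\}.$$

The expression in braces is uniformly bounded, integrates to one, and is supported in $I_1$, where $f^\circ=1$. Thus, for a small $\alpha\in(0,1)$ depending only on the levels, $f_t\ge0$ and $\int f_t=1-\alpha$. By construction,

$$\int_{-\infty}^e\{f_t(e')+\alpha g(t+e')\}\,de'=e\qquad(e\in I_0). \tag{4}$$

Take $A$ from Lemma 3 with $d=\lceil28/\eta\rceil$, so that $p^{-(d+1)/4}\le N^{-7}$. Put $T=(\log N)^{3/4}$ and

$$a(t,y)=\frac{\partial_yA(t,y)}{\alpha g(y)}\,I(|y|\le T).$$

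We have $1/g(y)\le4\exp|y|$, and $a$ vanishes unless $|y-t|\le c_1$. Hence $|a|+|\partial_ta|\le C\exp\{\min(|t|,T)\}$. For a constant $C_1\ge1$, it follows that

$$\sup(|a|+|\partial_ta|)\le p^{o(1)},\qquad\sup_y\int a(t,y)^2\phi(t)\,dt\le C_1. \tag{5}$$

Differentiating the moment identities of Lemma 3 in $y$ shows that $a(\cdot,y)$ has no Hermite component of degree at most $d$. Normalized Hermite polynomials of degree $l$ in $v^{\mathrm T}U$ and $v'^{\mathrm T}U$ have covariance $(v^{\mathrm T}v')^l$, and those of different degrees are uncorrelated. Therefore, for unit vectors $v,v'$ and every $y$,

$$\big|E\,a(v^{\mathrm T}U,y)\,a(v'^{\mathrm T}U,y)\big|\le C_1|v^{\mathrm T}v'|^{d+1}. \tag{6}$$

Set $\delta^2=1/(32C_1n)$ and $w_0=p^{-\eta/4}$. For large $p$,

$$\|\theta\|^2\le p^{-\eta},\qquad 2C_1n\|\theta\|^2\le q/8,\qquad w_0\sup|a|\le1/2. \tag{7}$$

Let $\mathcal X=\{x:|t|\le T-c_1,\ |w|\le w_0\}$. Its complement has negligible standard Gaussian measure.

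We now define a record together with a *type* in $\{0,1\}$. Draw $X\sim N(0,I_p)$. Given $X=x\in\mathcal X$, the joint density of the response and the type is

$$f_t(y-t)\quad\text{for type 0},\qquad \alpha g(y)\{1+a(t,y)w\}\quad\text{for type 1}. \tag{8}$$

Given $X=x\notin\mathcal X$, the type is 0 and $Y-x^{\mathrm T}\beta^*$ has density $f^\circ$. Let $P_{v,\theta}$ be the resulting law of $(X,Y)$.

On $\mathcal X$, the second function in (8) is nonnegative and equals $\alpha g(y)+w\,\partial_yA(t,y)$. Its integral is $\alpha$, so (8) defines a probability law. By (4) and Lemma 3, the conditional distribution function of $Y$ is

$$y-t-w=y-x^{\mathrm T}\beta^*\qquad\text{whenever }y-t\in I_0 .$$

Thus (1) holds with $b_m^*=\tau_m$, and the conditional density equals one at the $M$ quantiles. Since $w_0\to0$, the density and its derivative in $y$ are bounded, for large $p$, by a constant depending only on the levels. Also $\|\gamma^*\|^2\le M+2$. Hence $P_{v,\theta}\in\mathcal P_{\mathrm G}$.

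The storage rule paired with $P_{v,\theta}$ draws the type of each record from its conditional law given that record. It sorts the records by type, breaking ties by index, and cuts the list into $K$ blocks of size $n$. At most one worker receives both types.

Let $v$ be uniform on the unit sphere. Independently, give $\theta$ the density

$$\varpi(\theta)=\prod_{j=1}^s\delta^{-1}\cos^2\{\pi\theta_j/(2\delta)\}\quad\text{on }[-\delta,\delta]^s .$$

Then $E\|\nabla\log\varpi\|^2=s\pi^2/\delta^2\le Cnp$. It suffices to bound the Bayes risk for $\theta$. For this purpose we may fix the seed of the protocol and assume that $\hat\theta\in[-\delta,\delta]^s$.

**Step 2: Random masks.** Attach to each type 1 record a mask $R\in\{0,1\}^s$, which the protocol does not see. Let $Z^+$ be the coordinatewise product of $R$ and $Z$, and put $Z^-=Z-Z^+$. Let $\omega$ be $2\theta^{\mathrm T}Z^+$ clipped to $[-w_0,w_0]$.

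Let $P_0$ be the law under which $X\sim N(0,I_p)$, $Y\sim g$ and a uniform mask $R$ are independent, and let $E_0$ be its expectation. Consider the following experiment, in which the records are independent given $(v,\theta)$.

- Each record has type 1 with probability $\alpha$.
- A type 0 record has $X\sim N(0,I_p)$ and conditional response density $f_t(y-t)/(1-\alpha)$. This law does not depend on $\theta$.
- A type 1 record with its mask has density $\mathcal L=1+a(v^{\mathrm T}U,Y)\,\omega$ with respect to $P_0$.

Here $1/2\le\mathcal L\le3/2$ by (7), and $E_0\mathcal L=1$ because $a(\cdot,y)$ has Gaussian mean zero.

The average of $2\theta^{\mathrm T}Z^+$ over masks is $w$. By (5) and (7), $E_0\{|a|\,|\omega-2\theta^{\mathrm T}Z^+|\}$ is negligible. So is the probability of $\mathcal X^c$. After the masks are discarded, the typed sample in this experiment is therefore at negligible total variation distance from that of Step 1. The loss is bounded, so the two Bayes risks differ negligibly.

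From now on we work in the masked experiment. We condition on the types, which are independent of $(v,\theta)$ and determine the partition. All bounds below are uniform in the types.

For a type 1 record $i$, write

$$a_i=a(v^{\mathrm T}U_i,Y_i),\qquad\tilde a_i=a_i/\mathcal L_i,\qquad O_i=(U_i,Y_i,R_i,Z_i^+).$$

The density $\mathcal L_i$ depends on the record only through $O_i$. This gives the following property.

(★) Given $(v,\theta)$ and all the $O_i$, the entries $Z_{ij}$ with $R_{ij}=0$ are independent standard normal variables.

**Step 3: Moving the score to the other entries.** The joint density depends on $\theta$ through $\varpi(\theta)\prod_i\mathcal L_i$, with the product taken over type 1 records. This function is Lipschitz in $\theta$ and vanishes on the boundary of the cube. Integration by parts in each coordinate gives

$$s=E\,(\hat\theta-\theta)^{\mathrm T}\Big\{\nabla\log\varpi(\theta)+2\sum_i\tilde a_iZ_i^+\,I(|2\theta^{\mathrm T}Z_i^+|<w_0)\Big\}.$$

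Removing the indicators changes the right side negligibly, by (5), (7) and the Cauchy–Schwarz inequality.

In $E\,(\hat\theta-\theta)^{\mathrm T}\tilde a_iZ_i^+$, the denominator of $\tilde a_i$ cancels the density of record $i$. That record is thus integrated against $P_0$, under which $R_i$ is uniform and independent of everything else. Neither $\hat\theta$ nor $a_i$ depends on $R_i$. Replacing $R_i$ by its complement yields

$$E\,(\hat\theta-\theta)^{\mathrm T}\tilde a_iZ_i^+=E\,(\hat\theta-\theta)^{\mathrm T}\tilde a_iZ_i^- .$$

Let $\Xi_k=2\sum_i\tilde a_iZ_i^-$, summed over the type 1 records of worker $k$. We obtain

$$s+o(1)=E\,(\hat\theta-\theta)^{\mathrm T}\Big\{\nabla\log\varpi(\theta)+\sum_{k=1}^K\Xi_k\Big\}. \tag{9}$$

By (★), each $\Xi_k$ is centered given $(v,\theta)$. Since $E\tilde a_i^2\le2C_1$ by (5),

$$E\|\Xi_k\|^2\le8C_1ns. \tag{10}$$

Call a worker *pure* if all its records have type 1. For such a worker, put $O=(O_i)_{i\in S_k}$ and

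$$\mu_i=E(Z_i^-\mid O,\Pi_k,v,\theta),\qquad\bar\Xi_k=2\sum_{i\in S_k}\tilde a_i\mu_i .$$

By (★), $\mu_i$ is a function of $(O,\Pi_k)$ alone. For every other worker, put $\bar\Xi_k=\Xi_k$.

Condition in (9) on $(v,\theta)$, on the pairs $(O,\Pi_k)$ of the pure workers, and on all records and masks of the other workers. These variables determine $\hat\theta$. The workers are independent given $(v,\theta)$, so (9) remains true with $\bar\Xi_k$ in place of $\Xi_k$. The $\bar\Xi_k$ are independent and centered given $(v,\theta)$. The Cauchy–Schwarz inequality therefore gives

$$\{s+o(1)\}^2\le E\|\hat\theta-\theta\|^2\Big\{Cnp+\sum_{k=1}^KE\|\bar\Xi_k\|^2\Big\}. \tag{11}$$

**Step 4: A pure worker cannot locate the score.** Fix a pure worker and condition on $\theta$. Define the $n\times n$ matrix $V$ by

$$V_{il}=E(\tilde a_i\tilde a_l\mid O,\theta),\qquad i,l\in S_k .$$

The expectation is over the posterior law of $v$. We claim that, for a constant $C_3$,

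$$E(\|V\|-C_3)_+^2\le N^{-4}. \tag{12}$$

Fix $i\in S_k$. Let $\langle\cdot\rangle$ denote averaging over independent draws $v,v'$ from the posterior given $\theta$ and $(O_l)_{l\in S_k\setminus\{i\}}$. Put $\varrho=v^{\mathrm T}v'$. We first show that $\varrho$ is small.

Let $\mathcal L_{-i}(v)=\prod_{l\in S_k\setminus\{i\}}\mathcal L_l(v)$, and let $\bar{\mathcal L}$ be its average over uniform $v$. Under $P_0$, the variable $\omega$ is independent of $(U,Y)$, and $E_0\omega^2\le2\|\theta\|^2$. By (6) and (7),

$$E_0\,\mathcal L_{-i}(v)\mathcal L_{-i}(v')\le(1+2C_1\|\theta\|^2\varrho^2)^n\le\exp(q\varrho^2/8).$$

For independent uniform $v,v'$, the moments of $q\varrho^2$ are at most those of $\chi_1^2$. Thus $\iint\exp(q\varrho^2/4)\,dv\,dv'\le\sqrt2$, where $dv$ is the uniform probability measure. Splitting according to whether $\bar{\mathcal L}\le\epsilon$, we find for every $\epsilon>0$ that

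$$\begin{aligned}
E\langle I(|\varrho|>p^{-1/4})\rangle
&=E_0\Big[\bar{\mathcal L}^{-1}\iint I(|\varrho|>p^{-1/4})\mathcal L_{-i}(v)\mathcal L_{-i}(v')\,dv\,dv'\Big]\\
&\le\epsilon+\sqrt2\,\epsilon^{-1}\exp\{-q/(8\sqrt p)\}.
\end{aligned} \tag{13}$$

With $\epsilon=\exp\{-q/(16\sqrt p)\}$, this bound is negligible.

Bayes' formula gives $V_{il}=\langle a_i\tilde a_l\rangle/\langle\mathcal L_i\rangle$. Given the other $O_l$, the variable $O_i$ has density $\langle\mathcal L_i\rangle\in[1/2,3/2]$ with respect to its law under $P_0$.

For $l\ne i$, the function $\tilde a_l$ does not involve $O_i$. Integrating over $O_i$ first, and using (5), (6) and (13), we get

$$EV_{il}^2\le2E\big\langle\tilde a_l(v)\tilde a_l(v')\,E_0\{a_i(v)a_i(v')\}\big\rangle
\le p^{o(1)}E\langle|\varrho|^{d+1}\rangle\le p^{o(1)}N^{-7}. \tag{14}$$

For the diagonal, $V_{ii}\le4\Phi(U_i)^2$, where $\Phi(u)=\langle a(v^{\mathrm T}u,Y_i)^2\rangle^{1/2}$. By (13) and Markov's inequality,

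$$\|\langle vv^{\mathrm T}\rangle\|^2\le\langle\varrho^2\rangle\le2p^{-1/2}$$

outside an event of negligible probability that is determined by the other $O_l$. Off this event, the Lipschitz constant of $\Phi$ is at most

$$\sup|\partial_ta|\;\|\langle vv^{\mathrm T}\rangle\|^{1/2}\le p^{-1/8+o(1)}.$$

Under $P_0$, the vector $U_i$ is standard normal and independent of $Y_i$. By (5), the conditional mean of $\Phi(U_i)$ is at most $\sqrt{C_1}$. Gaussian concentration shows that $\Phi(U_i)>\sqrt{C_1}+1$ has probability at most $\exp(-p^{1/4-o(1)})$. Returning to the actual law of $O_i$ multiplies this probability by at most $3/2$.

Hence $\max_iV_{ii}\le C_3:=4(\sqrt{C_1}+1)^2$ outside a negligible event, while $V_{ii}\le p^{o(1)}$ always. The norm $\|V\|$ is at most $\max_iV_{ii}$ plus the Frobenius norm of the off-diagonal part. By (14), the latter has second moment at most $p^{o(1)}N^{-5}$. This proves (12).

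**Step 5: The information in one message.** If $\xi$ is a standard normal vector and $\mathcal E$ is an event of positive probability, Jensen's inequality gives

$$\lambda^{\mathrm T}E(\xi\mid\mathcal E)\le\|\lambda\|^2/2+\log\{1/\Pr(\mathcal E)\}\qquad\text{for all }\lambda .$$

Hence $\|E(\xi\mid\mathcal E)\|^2\le2\log\{1/\Pr(\mathcal E)\}$. Apply this, given $O$, to the entries in (★) and the events determined by the value of $\Pi_k$. Since $\Pi_k$ takes at most $2^B$ values,

$$E\sum_i\|\mu_i\|^2\le2B.$$

Jensen's inequality also gives $E(\sum_i\|\mu_i\|^2)^2\le E(\chi^2_{ns})^2\le3N^4$.

By (★), $\Pi_k$ and $v$ are independent given $(O,\theta)$. For a pure worker, (12) and the Cauchy–Schwarz inequality now give

$$E\|\bar\Xi_k\|^2=4E\sum_{i,l}V_{il}\,\mu_i^{\mathrm T}\mu_l\le4E\Big(\|V\|\sum_i\|\mu_i\|^2\Big)\le8C_3B+4\sqrt3\le CB .$$

Workers with only type 0 records contribute zero to (11). The mixed worker, if there is one, contributes at most $Cnp$ by (10). The factor in braces in (11) is therefore at most $C(np+KB)$. Applying (10) and Jensen's inequality to all workers shows that it is also at most $CNp$.

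This factor is thus at most $CpN_B$. Since $s\ge p/2$, (11) yields $E\|\hat\theta-\theta\|^2\ge cp/N_B$. The negligible difference from Step 2 can be absorbed because $p/N_B\ge1/N$. $\square$

### A.3 Proof of Theorem 2

**Part (i).** Let $\tilde P$ be the empirical law of the pilot records before clipping and rounding, and put $\epsilon^2=p/(Kr)+p/N$. We prove the stronger bound

$$E\|\hat\gamma-\gamma^*\|^4\le C\epsilon^4. \tag{15}$$

Outside a negligible event, $\max_i\|X_i\|\le N$. Then clipping leaves every difference $\ell_\gamma-\ell_{\gamma^*}$ with $\gamma\in\Gamma$ unchanged, and rounding changes it by at most $N^{-2}$. Hence $\tilde P(\ell_{\hat\gamma}-\ell_{\gamma^*})\le N^{-2}$.

By convexity, the same inequality holds along the segment from $\gamma^*$ to $\hat\gamma$. If $\|\hat\gamma-\gamma^*\|\ge t\ge\epsilon$, Lemma 1 therefore gives

$$\Omega(t):=\sup_{\|\gamma-\gamma^*\|\le t}|(\tilde P-P)(\ell_\gamma-\ell_{\gamma^*})|\ge ct^2 .$$

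Let $P_N$ be the empirical law of the full sample, and write $\tilde P-P=(\tilde P-P_N)+(P_N-P)$. Given the sample and the partition, the pilot draws are independent and $\tilde P$ has mean $P_N$. We may therefore symmetrize both terms with independent random signs $\sigma_i$.

We use the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12). It implies that, for 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$ and any bounded set of vectors $(t_i)$,

$$E\sup\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|^6\le2^6E\sup\Big|\sum_i\sigma_it_i\Big|^6 .$$

The $m$th loss difference is such a function of $W_{im}^{\mathrm T}(\gamma-\gamma^*)$. For a sum over $j$ records, where $j=Kr$ or $j=N$, the Khintchine–Kahane and Jensen inequalities give

$$E\Big\|\sum_i\sigma_iW_{im}\Big\|^6\le CE\Big(\sum_i\|W_{im}\|^2\Big)^3\le Cj^2\sum_iE\|W_{im}\|^6\le C(jp)^3 .$$

In the last step we used that the average of the marginal laws of the records is $P$ in both cases. It follows that $E\,\Omega(t)^6\le Ct^6\epsilon^6$.

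By Markov's inequality, for $t\ge\epsilon$ the probability that $\|\hat\gamma-\gamma^*\|\ge t$ is at most $C\epsilon^6/t^6$ plus a negligible term. Integration over $t\le2C_0$ proves (15). The budget permits $r\ge cB/(p\log N)$, and (i) follows.

**Part (ii).** Let $\bar P$ be the law of a record with its response clipped to $[-N,N]$. In this part, empirical laws refer to the clipped records. By (A2) and (A4), $\bar P\le6C_0N^{C_0+1}\nu$. Thus every $Q\le2N^2\bar P$ is available in Step 1 of Algorithm 1.

Lemma 2 shows that, with probability at least $1-N^{-2}$,

$$\max_k\max_{h\in\mathcal H}|Q_kh-P_{S_k}h|\le C\sqrt{p\log N/n}.$$

Each repetition of Step 2 fails to accept with probability at most $e^{-N}$. Up to a negligible error in total variation, the indicated records are therefore conditionally independent, with $r$ of them drawn from each $Q_k$. Write

$$\tilde P-\bar P=\Big(\tilde P-\frac1K\sum_kQ_k\Big)+\frac1K\sum_k(Q_k-P_{S_k})+(P_N-\bar P).$$

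Apply Hoeffding's inequality and a union bound over $\mathcal H$ to the first and third terms. For $\Omega=\max_{h\in\mathcal H}|\tilde Ph-\bar Ph|$, this gives

$$E\,\Omega^2\le Cp\log N\Big(\frac1{Kr}+\frac1n\Big).$$

The variable $|v^{\mathrm T}\psi_\gamma|$ is bounded by the sub-Gaussian variable $\sum_m|v^{\mathrm T}W_m|$. Clipping $Y$ changes $\psi_\gamma$ only if some $|W_m^{\mathrm T}\gamma|\ge N$. For $C_2$ large enough, it follows that

$$|L\,\bar Ph_{\gamma,v}-v^{\mathrm T}G(\gamma)|\le1/N\qquad(\gamma\in\Gamma_N,\ v\in\mathcal V).$$

Let $\gamma_0\in\Gamma_N$ be within $1/N$ of $\gamma^*$. By the definition of $\hat\gamma$ and Lemma 1,

$$c\|\hat\gamma-\gamma^*\|\le\|G(\hat\gamma)\|\le2\max_{v\in\mathcal V}v^{\mathrm T}G(\hat\gamma)\le2\|G(\gamma_0)\|+4L\Omega+\frac4N\le C\Big(L\Omega+\frac1N\Big).$$

The budget permits $r\ge cB/\log N$. Squaring and taking expectations proves (ii). $\square$

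### A.4 Proofs of the corollaries

The lower bounds in Corollary 1 are given by Theorem 1. If $KB\ge np$, then $N_B\le\min(N,2KB/p)$, and Theorem 2(i) gives the upper bounds. If $n\le KB<np$, then $N_B\le2n$, and Theorem 2(ii) applies to $\mathcal P_{\mathrm G}$ with $\nu_X=N(0,I_p)$.

Under the hypotheses of Corollary 2, Theorem 1 gives $n+KB/p\ge cN/\kappa$. Also $n=N/K\le cN/(2\kappa)$. Hence $KB/p\ge cN/(2\kappa)$, which is the claim. $\square$

### A.5 Proof of Proposition 1

The pilot costs $O(Krp\log N)$ bits, and the broadcast and second round cost $O(Kp^2\log N)$ bits. On the event $\max_i\|X_i\|\le N$, whose complement is negligible, the transmitted sums are polynomially bounded in $N$. The rounding errors in $\hat G$ and $\hat H$ can thus be made smaller than $1/N$ in norm.

Put $\Delta=\tilde\gamma-\gamma^*$. By (15) and $Kr\ge\sqrt{Np}$, we have $E\|\Delta\|^4\le C\varsigma^4$. Let

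$$H=\sum_mE\{f(W_m^{\mathrm T}\gamma^*\mid X)W_mW_m^{\mathrm T}\}.$$

By (A1) and (A2), the smallest eigenvalue of $H$ is at least $c$. For a fixed value of $\tilde\gamma$, the Lipschitz condition gives

$$\|G(\tilde\gamma)-H\Delta\|\le C\|\Delta\|^2,\qquad\|E\hat H-H\|\le C(\varsigma+\|\Delta\|).$$

For a unit vector $v$ and a fixed $\gamma$, the variable $v^{\mathrm T}\psi_\gamma$ is sub-Gaussian. The $j$th moment of $(v^{\mathrm T}W_m)^2I(|Y-W_m^{\mathrm T}\gamma|\le\varsigma)/(2\varsigma)$ is at most $j!\,C^j\varsigma^{1-j}$.

Apply Bernstein's inequality with a union bound over $\Gamma_N$ and a $1/4$-net of the unit sphere. With probability at least $1-N^{-2}$, simultaneously for all values of $\tilde\gamma$ in $\Gamma_N$,

$$\|\hat G-G(\tilde\gamma)\|\le C\sqrt{\frac{p\log N}N},\qquad
\|\hat H-E\hat H\|\le C\Big(\sqrt{\frac{p\log N}{N\varsigma}}+\frac{p\log N}{N\varsigma}\Big)\le C\varsigma .$$

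The last inequality uses $p/N=\varsigma^4$ and $\varsigma\log N\to0$.

On this event, $\|\hat H^{-1}\|\le C$ whenever $\|\Delta\|$ is below a small constant. The identity

$$\tilde\gamma-\hat H^{-1}\hat G-\gamma^*=\hat H^{-1}\{(\hat H-H)\Delta-(\hat G-H\Delta)\}$$

then yields

$$\|\hat\gamma^{(1)}-\gamma^*\|\le C\Big(\varsigma\|\Delta\|+\|\Delta\|^2+\sqrt{p\log N/N}\Big).$$

For larger $\|\Delta\|$, the same bound holds because $\Gamma$ is bounded. The exceptional event contributes $O(N^{-2})$ to the risk. Squaring and taking expectations completes the proof. $\square$
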